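# Excess Scaling with Gains and Costs: An Exponential Lower Bound for Deficit-Free Primal-Dual Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldfarb, Jin and Orlin solved the generalized circulation problem by excess scaling, and asked whether their algorithms extend to the generalized minimum cost flow problem. We show that an extension that starts from the zero pseudoflow cannot be polynomial if it keeps their two invariants, complementary slackness and the absence of deficits. A *round* is any change of flow that respects complementary slackness with one fixed vector of potentials. We give $n$-node networks with $O(n)$-bit data on which every such algorithm needs $2^{\Omega(n)}$ rounds, however the rounds are chosen. One arc with a nonunit gain suffices, and so does one arc with a nonzero cost. In the first case the bound remains exponential when deficits and violations of complementary slackness as large as $2^{n/4}$ are allowed.

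We also identify the cause. Suppose that there are $m$ arcs, the data are bounded by $B$, and every cycle gain is either 1 or at distance at least $\delta$ from 1. Then some sequence of $O(\delta^{-1}m^3\log B)$ rounds reaches an optimum, and the exponent of $\delta$ is best possible. Finally, the worst-case length of a shortest sequence is polynomial in $m$ for each fixed $B$, but not when $B$ tends to infinity with $m$, however slowly.

**Key Words:** Network flows, generalized minimum cost flow, excess scaling, primal-dual algorithm, safe labels, lower bound.

## 1 Introduction

In a generalized network, each unit of flow that enters an arc $a$ becomes $\gamma(a)$ units at its head. The *generalized circulation problem* asks for the largest net flow into a sink. The *generalized minimum cost flow problem* attaches a cost to every arc and asks for a cheapest flow. Throughout, $n$ and $m$ are the numbers of nodes and arcs, and $B$ bounds the integers that describe the data.

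The first polynomial combinatorial algorithms for generalized circulations are due to Goldberg, Plotkin and Tardos [8]. Goldfarb, Jin and Orlin [9] showed that Onaga's highest-gain augmentations [11] become polynomial when they are combined with scaling and arc excesses. Their algorithms keep complementary slackness, apart from arcs that can be saturated out of stored excess, and they never create a deficit. Radzik [13] accelerated the method by contracting arcs, and Végh [16] and Olver and Végh [10] obtained strongly polynomial algorithms. The last of these works with infeasible flows, but keeps its labels *safe*: some deficit-free flow satisfies complementary slackness with them. For ordinary minimum cost flows, the analogous scaling methods are those of Edmonds and Karp [7] and Orlin [12].

Scaling therefore handles gains alone and costs alone. The concluding section of [9] asks whether the algorithms given there can handle both. Végh [16, Section 8] returned to the question and remarked that scaling becomes "difficult if not impossible to apply" in that setting. The problem itself is tractable. Wayne [17] gave a polynomial algorithm that cancels circuits, and Dadush, Koh, Natura, Olver and Végh [5] gave a strongly polynomial interior point algorithm. Neither maintains complementary slackness.

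In this paper we answer the question in the negative for algorithms that retain the invariants of [9]. We count *rounds*. In a round, an algorithm fixes potentials and changes the flow in any way that respects complementary slackness with them. It may use any scaling rule and unlimited computation, and it may know the optimum. Our results are as follows.

1. There are networks with one lossy arc and a total supply of 2 on which at least $2^{(n-3)/2}/(3+2D+n\eta)$ rounds are needed from the zero pseudoflow. Here $D$ is the total deficit allowed and $\eta$ is the violation allowed in each reduced cost (Theorem 1). For $D=\eta=0$, a similar bound holds in networks with gains and only one nonzero cost (Theorem 2).

2. From any deficit-free pseudoflow that satisfies complementary slackness, there is a sequence of $O(\delta^{-1}m^3\log B)$ rounds that ends at an optimum, if the problem is feasible. Here $\delta$ measures how close to 1 a nonunit cycle gain can be (Theorem 3). The networks of Theorem 1 need $\Omega(\delta^{-1})$ rounds and have size polylogarithmic in $\delta^{-1}$.

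3. For fixed $B\ge3$, the worst-case length of a shortest sequence is polynomial in $m$, with degree at least the number of primes up to $B$ minus one. For $B=m$ it is at least $2^{\Omega(\sqrt m)}$. These lower bounds use only unit capacities and costs in $\{0,1\}$ (Theorem 4 and Corollary 2).

The lower bounds concern a class of algorithms, not the complexity of the problem. The upper bound shows that short sequences exist. It is not a new algorithm, since its proof starts from an optimal solution.

The closest earlier work is Zadeh's network [18], on which the successive shortest path algorithm is exponential. We use it in the form given by Disser and Skutella [6]. That network defeats particular rules, and scaling solves it quickly. Our observation is that closing it with a slightly lossy return arc forces every rule to go through its long sequence of augmentations. Theorem 2 also uses the correspondence between costs and logarithms of gains studied by Truemper [15].

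Lower bounds for whole families of methods are known in other settings. Black [3] and Black and Xue [4] construct polytopes on which all shadow paths of certain kinds are long. Allamigeon, Benchimol, Gaubert and Joswig [1] show that all polygonal paths near a central path can be long. These constructions are general linear programs. We know of no earlier bound of this type for primal-dual algorithms for generalized flows.

Section 2 defines the model, and Section 3 shows how it covers the algorithms of [9]. The lower bounds are proved in Section 4 and the upper bound in Section 5. Section 6 treats small data, and Section 7 contains some concluding remarks.

## 2 Preliminaries

A network $G=(V,E,u,\gamma,c,b,s)$ has finite positive capacities $u$, positive gains $\gamma$, costs $c$, a sink $s$, and supplies $b$ on $V-s$. There are no loops, and every node other than $s$ meets an arc. The data are *bounded by* $B\ge2$ if capacities, costs and supplies are integers of absolute value at most $B$, and each gain is a ratio of two such integers.

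A *pseudoflow* is a vector $g$ with $0\le g\le u$. Its *imbalance* at $v\ne s$ is
$$e_g(v)=b(v)+\sum_{(w,v)\in E}\gamma(w,v)g(w,v)-\sum_{(v,w)\in E}g(v,w).$$
A positive imbalance is an *excess*, and a negative one is a *deficit*. The *total deficit* is $\sum_{v\ne s}\max\{0,-e_g(v)\}$. A *preflow* is a pseudoflow without deficits, and a *flow* is one with $e_g=0$. We seek a flow minimizing $c\cdot g$. The network is *feasible* if it has a flow.

An arc $a$ has residual capacity $u_g(a)=u(a)-g(a)$. Its reverse has gain $1/\gamma(a)$, cost $-c(a)/\gamma(a)$ and residual capacity $\gamma(a)g(a)$. Arcs and reverse arcs with positive residual capacity are called *residual*. The gain of a walk is the product of its arc gains. A simple cycle is *flow-generating* if its gain exceeds 1, and *flow-absorbing* if its gain is less than 1.

A *potential* is a function $\pi:V\to R$ with $\pi(s)=0$. The *reduced cost* of $(v,w)$ is
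$$c_\pi(v,w)=c(v,w)-\pi(v)+\gamma(v,w)\pi(w).$$
An arc and its reverse have reduced costs of opposite signs. A pseudoflow *fits* $\pi$ if every residual arc has $c_\pi\ge0$. A flow that fits a potential is optimal. A potential is *optimal* if a flow fits it. Following [10], it is *safe* if a preflow fits it.

A *round* is a passage from one preflow to another such that both fit a common potential. A *run* is a sequence of rounds that ends at an optimal flow. More generally, a $(D,\eta)$-*run* is a sequence of pseudoflows, ending at an optimal flow, with two properties:

- each pseudoflow has total deficit at most $D$;
- for each two consecutive pseudoflows there is a potential under which the residual arcs of both have $c_\pi\ge-\eta$.

Its steps are also called rounds. A run is a $(0,0)$-run.

Positive labels $\mu$ with $\mu(s)=1$ change the unit of measurement at each node. The *relabeled network* has
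$$\gamma_\mu(v,w)=\gamma(v,w)\frac{\mu(v)}{\mu(w)},\qquad u_\mu(v,w)=\frac{u(v,w)}{\mu(v)},\qquad c_\mu(v,w)=c(v,w)\mu(v),\qquad b_\mu(v)=\frac{b(v)}{\mu(v)}.$$
Dividing $g(v,w)$ by $\mu(v)$ and multiplying $\pi(v)$ by $\mu(v)$ preserves the signs of imbalances and reduced costs. Hence runs in the two networks correspond one to one.

The first lemma turns paths of safe potentials into rounds.

**Lemma 1.** Let $\pi_t$, $0\le t\le1$, be a continuous path of safe potentials. Let $0=t_0<\dots<t_r=1$ be such that each reduced cost has constant sign (positive, zero or negative) on each interval $(t_{j-1},t_j)$. Then any preflow that fits $\pi_0$ can be taken to any preflow that fits $\pi_1$ in $r+1$ rounds. If the path is a line segment, $m+2$ rounds suffice. The same holds with pseudoflows of total deficit at most $D$ in place of preflows, both here and in the definition of safety.

**Proof.** For each $j$, choose a preflow that fits the potential at the midpoint of $(t_{j-1},t_j)$. It fits $\pi_t$ throughout that interval and, by continuity, at both ends. Insert these $r$ preflows between the two given ones. On a line segment each reduced cost is affine, so we can take $r\le m+1$. The proof with deficits is identical. □

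## 3 The Highest-Gain Augmenting Path Algorithms

It is useful to see how the algorithms of [9] look in these terms. The generalized circulation problem is the case in which $b=0$, arcs $(v,s)$ cost $-\gamma(v,s)$, arcs $(s,w)$ cost 1, and all other costs vanish. Labels $\mu$ correspond to the potential $\pi(v)=-1/\mu(v)$ for $v\ne s$. The reduced cost of $(v,w)$ is then $(1-\gamma_\mu(v,w))/\mu(v)$, so highest-gain paths consist of arcs of reduced cost zero.

Both algorithms first cancel flow-generating cycles, which gives a preflow that fits a potential. They store part of the imbalance of a node on the arcs that leave it, and all stored amounts are nonnegative. In the first algorithm, each augmentation is a round. That algorithm therefore performs a run of $O(m^2\log B)$ rounds.

The second algorithm lets an arc have negative reduced cost if its stored excess is enough to saturate it. This does not take the potentials out of the safe set.

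**Lemma 2.** Let $g$ be a pseudoflow, let $\sigma\ge0$, and let $H$ be a set of residual arcs. Suppose that for each $v\ne s$, the residual arcs outside $H$ that leave $v$ have total residual capacity at most $e_g(v)+\sigma$. Then every potential with $c_\pi\ge0$ on $H$ is fitted by a pseudoflow whose imbalances are all at least $-\sigma$.

**Proof.** Saturate all residual arcs of negative reduced cost. The result fits $\pi$. None of these arcs is in $H$, so the imbalance at $v$ falls by at most $e_g(v)+\sigma$. □

Apply Lemma 2 with $\sigma=0$, and let $H$ consist of the residual arcs that cannot be saturated from their own stored excess. The potentials before and after a relabeling in the second algorithm both satisfy $c_\pi\ge0$ on $H$. The whole segment between them is therefore safe. By Lemma 1, each relabeling amounts to at most $m+2$ rounds.

Thus an extension of either algorithm that keeps its invariants yields a run, with at most $O(m)$ rounds per iteration.

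## 4 An Exponential Lower Bound

An *$N$-counter* is an ordinary network, with unit gains and terminals $x$ and $y$, that has the following two properties. Its maximum $x$–$y$ flow value is $N$. The minimum cost $\phi(F)$ of an $x$–$y$ flow of value $F$ is linear with slope $2j$ on $[j,j+1]$, for $j=0,\dots,N-1$.

The following counters are those of [18] and [6], with the costs doubled. The network $Z_0$ is a single arc $(x_0,y_0)$ of capacity 1 and cost 0. The network $Z_i$ has terminals $x_i,y_i$ and is obtained from $Z_{i-1}$ by adding four arcs of capacity $2^{i-1}$:

- $(x_i,x_{i-1})$ and $(y_{i-1},y_i)$, of cost 0;
- $(x_i,y_{i-1})$ and $(x_{i-1},y_i)$, of cost $2^i-1$.

**Lemma 3.** $Z_i$ is a $2^i$-counter.

**Proof.** The case $i=0$ is clear. For $i\ge1$, the arcs leaving $x_i$ have total capacity $2^i$. Consider a flow of value $F\le2^i$, and let $p$ and $q$ be its values on the two new arcs of cost 0. It induces a flow of value $F'=p+q-F$ in $Z_{i-1}$. The least cost for given $p$ and $q$ is
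$$(2^i-1)(F-F')+\phi_{i-1}(F').$$
This decreases with $F'$, since the slopes of $\phi_{i-1}$ are at most $2^i-2$. The largest possible $F'$ is $\min\{F,2^i-F\}$, attained at $p=q=\min\{F,2^{i-1}\}$.

Hence $\phi_i=\phi_{i-1}$ on $[0,2^{i-1}]$. For $j\ge2^{i-1}$, the slope of $\phi_i$ on $[j,j+1]$ is $2(2^i-1)-2(2^i-j-1)=2j$. □

Let $z$ be a pseudoflow in a counter and let $F\ge0$. For $v\ne x,y$, let $d(v)$ be the net inflow of $z$ at $v$. Let $d(y)$ be the net inflow at $y$ minus $F$. We call $(z,F)$ *$(X,D)$-balanced* if the positive parts of these numbers sum to at most $X$ and their negative parts sum to at most $D$. The next lemma will show that two nearly balanced pseudoflows with very different values cannot fit the same potential.

**Lemma 4.** Let $(z,F)$ and $(z',F')$ be $(X,D)$-balanced in an $N$-counter. Suppose that $F'-F>X+D+1+\tau$, where $\tau\ge0$. Then there are a simple $x$–$y$ path $P$ that is residual for $z$, and a simple $y$–$x$ path $P'$ that is residual for $z'$, with $c(P)+c(P')<-2\tau$.

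**Proof.** Let $d$ and $d'$ be the numbers just defined for the two pairs. The net inflow of $z'$ into the side of a minimum cut that contains $y$ is at least $F'-D$ and at most $N$. Therefore
$$0\le F+X<F'-D-1\le N-1.$$

Let $J=\lfloor F+X\rfloor+1\le N$, and let $f$ be a minimum cost flow of value $J$. Decompose $f-z$ into paths and cycles that are residual for $z$. Its net outflow at a node $v\ne x,y$ is $d(v)$. Its net inflow at $y$ is
$$J-F-d(y)>X-d(y)\ge\sum_{v\ne x,y}\max\{0,d(v)\}.$$
So some path $P$ of the decomposition goes from $x$ to $y$. The reverse of $P$ is residual for $f$. Sending a small amount $t$ along it gives a flow of value $J-t$ and cost $\phi(J)-t\,c(P)$. This cost is at least $\phi(J-t)$, so $c(P)\le2(J-1)\le2(F+X)$.

Next let $J'=\lceil F'-D\rceil-1$, so that $0\le J'\le N-1$. Let $f'$ be a minimum cost flow of value $J'$, and decompose $z'-f'$ into paths and cycles that are residual for $f'$. Its net outflow at $v\ne x,y$ is $-d'(v)$. Its net inflow at $y$ is
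$$F'+d'(y)-J'>D+d'(y)\ge\sum_{v\ne x,y}\max\{0,-d'(v)\}.$$
Again some path goes from $x$ to $y$. It augments $f'$, so its cost is at least $2J'\ge2(F'-D-1)$. Its reverse $P'$ is residual for $z'$, and
$$c(P)+c(P')\le2(F+X)-2(F'-D-1)<-2\tau.\qquad\square$$

Now fix $k\ge1$, and write $N=2^k$, $x=x_k$ and $y=y_k$. The network $G_k$ is $Z_k$ with the following additions:

- a *return arc* $r=(y,x)$ of capacity $N$, cost 0 and gain $1-1/N$;
- an arc $(x,s)$ of capacity 2, cost $2N^2$ and gain 1;
- a supply of 2 at $x$.

It has $n=2k+3$ nodes and $m=4k+3$ arcs, and its data are bounded by $2N^2$. Only $r$ has a nonunit gain. The zero pseudoflow is a preflow that fits the zero potential, so there is nothing to cancel at the start.

The cheap way to dispose of the supply is to lose it on $r$, which requires a large flow through the counter. The total excess is nevertheless small at all times. An algorithm therefore has almost nothing to store at the inner nodes, and storing excess there is how scaling avoids Zadeh's sequence.

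**Theorem 1.** For all $D,\eta\ge0$, every $(D,\eta)$-run in $G_k$ that starts from the zero pseudoflow has at least
$$\frac{2^{k}}{3+2D+n\eta}$$
rounds.

**Proof.** A flow with $g(r)=F$ sends $F$ units through $Z_k$ and $2-F/N$ units to $s$. The least cost of such a flow is $\phi(F)+4N^2-2NF$. This is strictly decreasing on $[0,N]$, so every optimal flow has $g(r)=N$.

Every pseudoflow satisfies
$$\sum_{v\ne s}e_g(v)=2-g(r)/N-g(x,s)\le2.$$
If its total deficit is at most $D$, then its total excess is at most $D+2$. Its restriction to $Z_k$, paired with $g(r)$, is then $(D+2,D)$-balanced.

Suppose that one round increases $g(r)$ by more than $3+2D+n\eta$, and let $\pi$ be the potential of that round. Lemma 4, with $\tau=n\eta$, gives a closed walk in $Z_k$ of cost less than $-2n\eta$. It has at most $2n$ arcs, each of reduced cost at least $-\eta$. All its gains are 1, so its cost equals the sum of its reduced costs. This is a contradiction. Since $g(r)$ must rise from 0 to $N$, the theorem follows. □

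The proof bounds the progress of every round. So from any other start $g_0$, the bound holds with $2^k-g_0(r)$ in place of $2^k$. Lemma 1 now gives a form that covers extensions of the second algorithm of [9], and algorithms that keep only their potentials safe.

**Corollary 1.** In $G_k$, every polygonal path of safe potentials from zero to an optimal potential has at least $2^k/(3(m+2))$ segments. If each potential on the path is only required to be fitted by a pseudoflow of total deficit at most $D$, the path has at least $2^k/((3+2D)(m+2))$ segments.

Some bound on deficits is necessary, since with no bound a single segment suffices. The total imbalance at the start, however, is only 2. The theorem therefore also excludes scaling phases that use both excesses and deficits, as in [7] and [12], as long as their total stays within a polynomial factor of the starting imbalance.

We next show that one nonzero cost is also enough. Let $\kappa$ denote the costs of $Z_k$, and let $\epsilon=1/(4nN^2)$. The network $G'_k$ has the same nodes and arcs as $G_k$, a supply of 1 at $x$, and the following data.

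| Arc | Capacity | Gain | Cost |
|---|---|---|---|
| $a$ in $Z_k$ | as in $Z_k$ | $1-\epsilon\kappa(a)$ | 0 |
| $r$ | $N+1$ | $1-\epsilon$ | $-1$ |
| $(x,s)$ | 2 | 1 | 0 |

The problem is to maximize the flow on one arc of a lossy network. The zero pseudoflow fits the potential that equals $-1/\epsilon$ on $V-s$.

**Theorem 2.** Every run in $G'_k$ that starts from the zero pseudoflow has at least $(2^k-1)/2$ rounds.

**Proof.** Send $N/2$ units into each of the two two-arc paths from $x$ to $y$, and return what arrives along $r$. The total loss is at most $\epsilon N^2\le1$, and the rest of the supply can go to $s$. Hence every optimal flow has $g(r)\ge N-\epsilon N(N-1)\ge N-1$.

Let $g$ be any preflow. Its excesses, its losses on all arcs, and $g(x,s)$ sum to 1. View its restriction to $Z_k$ as a pseudoflow with unit gains, paired with $g(r)$. Then $d(v)$ is $e_g(v)$ plus the losses on the arcs that enter $v$, so the pair is $(1,0)$-balanced. Moreover $g(x,s)\le1$ and $g(r)\le N$, so both of these arcs are residual. If $g$ fits $\pi$, it follows that $\pi(x)\le0$ and
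$$\pi(y)\le-1+(1-\epsilon)\pi(x)<0.$$

Suppose that a round with potential $\pi$ increases $g(r)$ by more than 2. Lemma 4 gives a closed walk $C$ through $y$, with at most $2n$ arcs, whose $\kappa$-cost is negative. Here a reverse arc has the negated $\kappa$-cost. By integrality, $\kappa(C)\le-1$. Since $-t-t^2\le\ln(1-t)\le-t$ for $0\le t\le1/2$,
$$\ln\gamma(C)\ge-\epsilon\kappa(C)-2n\epsilon^2N^2\ge\epsilon/2>0.$$
Every arc $(v,w)$ of $C$ has cost 0 and nonnegative reduced cost, so $\pi(v)\le\gamma(v,w)\pi(w)$. Hence $\pi(y)\le\gamma(C)\pi(y)$. This is impossible, because $\pi(y)<0$ and $\gamma(C)>1$. So each round increases $g(r)$ by at most 2. □

## 5 A Matching Upper Bound

The *gain gap* $\delta$ of a network is the least value of $1-\gamma(C)$ over flow-absorbing cycles $C$ that avoid $s$, where arcs may be used in either direction. If there is no such cycle, we set $\delta=1$. In $G_k$ we have $\delta=2^{-k}$. We now show that a small gain gap is the only cause of long runs.

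Throughout this section, $G$ is feasible and its data are bounded by $B$. We are given a preflow $g_0$ that fits a potential $\pi_0$. The plan is to construct a safe path backwards, from an optimal potential to a potential below $\pi_0$, and then to take its componentwise maximum with $\pi_0$. We write $\vee$ and $\wedge$ for componentwise maximum and minimum. The following lemma is a standard kind of lattice argument [14].

**Lemma 5.** If $\pi$ and $\pi'$ are safe, then so is $\pi\vee\pi'$. If, in addition, $\pi'$ is optimal, then $\pi\vee\pi'$ is optimal.

**Proof.** Consider the dual function
$$\Lambda(\pi)=\min_{0\le g\le u}\{c\cdot g+\pi\cdot e_g\}=\pi\cdot b+\sum_{a\in E}u(a)\min\{0,c_\pi(a)\}.$$
The minimizers are the pseudoflows that fit $\pi$. By linear programming duality, the optimal potentials are the maximizers of $\Lambda$. The term for $a=(v,w)$ is a concave function of $\gamma(a)\pi(w)-\pi(v)$, with $\gamma(a)>0$. So $\Lambda$ is supermodular.

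We claim that $\pi$ is safe if and only if $\Lambda(\rho)\le\Lambda(\pi)$ for all potentials $\rho\le\pi$. If a preflow $g$ fits $\pi$ and $\rho\le\pi$, then $\Lambda(\rho)\le c\cdot g+\rho\cdot e_g\le\Lambda(\pi)$. If no preflow fits $\pi$, then the compact convex set $\{e_g: g\text{ fits }\pi\}$ misses the nonnegative orthant. So some $\lambda\ge0$ has $\lambda\cdot e_g<0$ for all such $g$. For small $t>0$, a pseudoflow $g$ that fits $\pi-t\lambda$ also fits $\pi$. Then $\Lambda(\pi-t\lambda)=\Lambda(\pi)-t\lambda\cdot e_g>\Lambda(\pi)$, which proves the claim.

It follows that, for safe $\pi$ and arbitrary $\rho$,
$$\Lambda(\rho\vee\pi)\ge\Lambda(\rho)+\Lambda(\pi)-\Lambda(\rho\wedge\pi)\ge\Lambda(\rho).$$
Taking $\rho=\pi'$ proves the second statement. For $\rho\le\pi\vee\pi'$, two applications give $\Lambda(\rho)\le\Lambda(\rho\vee\pi)\le\Lambda(\pi\vee\pi')$. By the claim, this proves the first. □

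The next lemma plays the part of the termination lemma of [9]. Set $\sigma=1/(2n(4B)^m)$.

**Lemma 6.** If $\pi$ is fitted by a pseudoflow whose imbalances are all at least $-\sigma$, then $\pi$ is safe.

**Proof.** Minimize $t\ge0$ subject to $e_g(v)+t\ge0$ for $v\ne s$, over pseudoflows $g$ that fit $\pi$. Fitting only fixes some variables at 0 or at their capacities. Write $\gamma(a)=p(a)/q(a)$ with positive integers at most $B$, and use the variables $g(a)/q(a)$. All data are then integral.

The column of an arc has at most four nonzero entries, each of absolute value at most $B$. The column of $t$ has $n$ entries equal to 1. So every subdeterminant has absolute value at most $n(4B)^m$. By Cramer's rule, the optimal $t$ is either 0 or at least $2\sigma$. It is at most $\sigma$, so it is 0. □

For a preflow $g$, call $R_g(v)=e_g(v)+\sigma$ the *reserve* of $v$. Let $\deg(v)$ be the number of arcs of $G$ that meet $v$. A residual arc $(v,w)$ is *large* if $v\ne s$ and $u_g(v,w)>R_g(v)/\deg(v)$. The other residual arcs correspond to the self-saturating arcs of [9].

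Let $\Pi(g)$ be the polyhedron of potentials with $c_\pi\ge0$ on all large arcs. By Lemmas 2 and 6, every point of $\Pi(g)$ is safe. The following procedure reverses the idea of excess scaling: it enlarges reserves until no large arcs form a flow-generating cycle.

```
Procedure Build-Reserves
begin
  let g be an optimal flow and π an optimal potential that it fits;
  while the large arcs contain a flow-generating cycle do
  begin
    move π within Π(g) so that some flow-generating cycle C
      of large arcs has all its reduced costs equal to zero;
    send flow around C so that one reserve R(v) is multiplied by
      at least 1 + δ/deg(v) and the other reserves are unchanged;
  end;
  move π within Π(g) to a potential that is at most π0;
end.
```

**Lemma 7.** Every step of the procedure can be carried out. Throughout, $g$ is a preflow and $\pi\in\Pi(g)$.

**Proof.** Both statements about $g$ and $\pi$ hold at the start. We use the following observation twice. Let $A$ be a set of large arcs that contains no flow-generating cycle. For $v\ne s$, let $\lambda(v)\ge1$ be the largest gain of a walk in $A$ that starts at $v$, including the empty walk. Put $\lambda(s)=0$. Then $\lambda(v)\ge\gamma(v,w)\lambda(w)$ on $A$. So replacing $\pi$ by $\pi-t\lambda$, with $t>0$, decreases no reduced cost on $A$.

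Taking $A$ to be the set of all large arcs, and $t$ large, gives the last step.

Now suppose that $v$ lies on a flow-generating cycle of large arcs, with gain $\Gamma>1$. Chaining the inequalities $c_\pi\ge0$ around this cycle gives $\pi(v)\le K+\Gamma\pi(v)$ for a constant $K$. So $\pi(v)$ is bounded below on $\Pi(g)$. Move to a minimizer, and let $A$ be the set of large arcs whose reduced cost is then zero. If $A$ had no flow-generating cycle, the observation with small $t$ would contradict minimality. This gives the cycle $C$. It avoids $s$, because no large arc leaves $s$.

Let $a_1,\dots,a_l$ be the arcs of $C$ in order. Put $f_j=t\prod_{i<j}\gamma(a_i)$, where $t$ is the largest number for which $f_j\le u_g(a_j)$ for all $j$. Let $h$ be an index at which equality holds. Send $f_j$ into $a_j$ for $j<h$, and $f_j/\gamma(C)$ into $a_j$ for $j\ge h$. Only the imbalance at the tail $v$ of $a_h$ changes. It increases by
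$$\bigl(1-1/\gamma(C)\bigr)\,u_g(a_h)>\delta R_g(v)/\deg(v).$$

Finally, reserves do not decrease, and residual capacities increase only on arcs of reduced cost zero. Any arc that becomes large therefore has reduced cost zero, so $\pi$ remains in $\Pi(g)$. □

Each reserve lies between $\sigma$ and $1+B+mB^2$. The logarithm of the ratio of these two bounds is $O(m\log B)$. So the reserve of $v$ is increased $O(\delta^{-1}\deg(v)\,m\log B)$ times. Each move of $\pi$ can be made along a segment of the convex set $\Pi(g)$. Summing over $v$, we have:

**Lemma 8.** There is a polygonal path of safe potentials, with $O(\delta^{-1}m^2\log B)$ segments, from an optimal potential to a potential that is at most $\pi_0$.

**Theorem 3.** In a feasible network with data bounded by $B$ and gain gap $\delta$, every preflow that fits a potential is the start of a run with $O(\delta^{-1}m^3\log B)$ rounds.

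**Proof.** Reverse the path of Lemma 8, and replace each of its points $\pi$ by $\pi\vee\pi_0$. By Lemma 5, the new path is safe and leads from $\pi_0$ to an optimal potential.

Along one segment of the old path, each coordinate of $\pi\vee\pi_0$ has at most one breakpoint. Each reduced cost then has at most three linear pieces. So $5m$ points divide the segment into intervals on which all signs are constant. By Lemma 1, each segment accounts for $O(m)$ rounds. □

The network $G_k$ needs $1/(3\delta)$ rounds, while $m$ and $\log B$ are $O(\log\delta^{-1})$. Hence no bound of the form $\delta^{-\alpha}\,\mathrm{poly}(m,\log B)$ holds with $\alpha<1$.

The same proof explains why neither costs alone nor gains alone cause any difficulty.

**Proposition 1.** In each of the following cases, $O(m)$ rounds suffice in Theorem 3.

(i) Every cycle that avoids $s$, with arcs used in either direction, has gain 1.

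(ii) Only arcs that meet $s$ have nonzero cost, and some optimal potential $\pi^*$ is negative on $V-s$.

**Proof.** It is enough to replace the path of Lemma 8 by a single segment. In case (i), the loop of the procedure is never executed.

In case (ii), consider $t\pi^*$ for $t\ge1$. As $t$ grows, reduced costs keep their signs on arcs that avoid $s$. They increase on arcs into $s$ and decrease on arcs out of $s$. An optimal flow can therefore be made to fit $t\pi^*$ by emptying some arcs into $s$ and saturating some arcs out of $s$. This creates no deficit, so $t\pi^*$ is safe. For large $t$, it is at most $\pi_0$. □

Case (i) includes ordinary minimum cost flow. Case (ii) includes the restricted generalized circulation problems of [9] with finite capacities, since the final labels there provide $\pi^*$. Theorems 1 and 2 show that one exceptional arc, a lossy one in case (i) or a costly one in case (ii), can raise the number of rounds from linear to exponential.

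## 6 Networks with Small Data

The networks of Section 4 contain exponentially large numbers, so they leave room for a bound that is polynomial in $m$ and $B$. We now exclude this too. Large capacities and costs can be simulated by paths whose gains are 2 and $1/2$. A gain close to 1 can be obtained as a ratio of two products of small primes. Let $\nu=\nu(B)$ be the number of primes not exceeding $B$.

**Theorem 4.** Let $B\ge2$, $L\ge1$ and $k\ge1$ be integers with
$$2^kL\ln B\le\binom{L+\nu}{\nu}-1.$$
There is a feasible network with $O(L+k^2)$ arcs, unit capacities, costs in $\{0,1\}$, a single unit of supply, and data bounded by $B$, in which every run from the zero pseudoflow has more than $2^{k-2}$ rounds.

**Proof.** Put $N=2^k$. There are $\binom{L+\nu}{\nu}$ distinct products of at most $L$ primes not exceeding $B$, with repetition allowed. All of them lie in $[1,B^L]$. So two of them, $p<q$, satisfy $\ln(q/p)\le1/N$. Put $\epsilon=1-p/q$, so that $B^{-L}\le\epsilon\le1/N$. Let $\beta$ be the integral power of 2 with $\epsilon N/2<\beta\le\epsilon N$. Note that $\beta\le1$.

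We describe a network with one lossy arc, together with labels $\mu$. The required network is its relabeling. Start from $Z_k$, give all its nodes the label $N$, and write $x=x_k$. In the paths below, every arc has gain 1 and a capacity equal to the label of its tail. Costs are 0 unless specified.

*The counter.* Replace each arc of $Z_k$, of capacity $2^j$ and cost $\kappa<N$, by a path. The labels along it halve from $N$ down to $2^j$, double up to $N^2$, and halve down to $N$. The last $k$ arcs have tails labeled $N^2/2^i$, for $0\le i<k$. Give the arc with index $i$ the cost $2^i$ if $2^i$ occurs in the binary expansion of $\kappa$. The path has at most $4k$ arcs, minimum capacity $2^j$ and total cost $\kappa$.

*The return.* Attach to $y_k$ a path of at most $2L$ arcs, ending at a new node $y$. Along it, the label is first multiplied by the prime factors of $q$, one at a time, and then divided by those of $p$. All these labels are at least $N$, and $\mu(y)=Nq/p$. The network built so far is an $N$-counter $Z$ with terminals $x$ and $y$. Add the arc $r=(y,x)$ with gain $p/q$, capacity $\mu(y)$ and cost 0.

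*The supply.* Add a node with label $\beta$ and supply $\beta$. Join it to $x$ by a path along which each label is the previous one times a power of 2 between 2 and $B$. We have $N/\beta<2/\epsilon\le B^{L+1}$, and the largest such power is at least $\sqrt B$. So $2L+2$ arcs suffice. The sink is isolated.

After relabeling, all capacities and the supply equal 1. The gain of $r$ is 1, and every other gain is an integer at most $B$ or the reciprocal of one. All costs are 0 or $N^2$, and we divide them by $N^2$. None of this affects runs, so we may count rounds before relabeling.

Every pseudoflow has total imbalance $\beta-\epsilon g(r)$. Hence every flow has $g(r)=\beta/\epsilon$, which lies in $(N/2,N]$. Such a flow exists, because $Z$ carries every value up to $N$.

Every preflow has total excess at most 1. So its restriction to $Z$, paired with $g(r)$, is $(1,0)$-balanced. A closed walk in $Z$ whose reduced costs are all nonnegative has nonnegative cost. By Lemma 4, each round therefore increases $g(r)$ by at most 2, and more than $N/4$ rounds are needed. □

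Let $W(m,B)$ be the worst-case length of a shortest run. The worst case is taken over feasible networks with at most $m$ arcs and data bounded by $B$, and over starting preflows that fit a potential.

We use the following case of Baker's theorem [2, Theorem 3.1]. For fixed primes $p_1,\dots,p_\nu$ there is a constant $K$ such that
$$|a_1\ln p_1+\dots+a_\nu\ln p_\nu|\ge M^{-K}$$
whenever $M\ge2$ and the $a_i$ are integers, not all zero, with $|a_i|\le M$.

**Corollary 2.**

(i) For each fixed $B\ge3$, we have $W(m,B)=\Omega(m^{\nu(B)-1})$ and $W(m,B)\le m^{O(1)}$, with constants depending on $B$.

(ii) For a nondecreasing function $B(m)\ge2$, the quantity $W(m,B(m))$ is polynomially bounded in $m$ if and only if $B(m)$ is bounded.

(iii) $W(m,m)\ge2^{\Omega(\sqrt m)}$.

**Proof.** For the lower bound in (i), let $L$ be a small constant multiple of $m$, and take the largest $k$ allowed by Theorem 4. Then $2^k=\Theta(L^{\nu-1})$ and $k^2=O(L)$.

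For the upper bound, the gain of a simple cycle has the form $\prod_ip_i^{a_i}$ with $|a_i|\le m\log_2B$. Baker's theorem gives $\delta\ge m^{-O(1)}$, and Theorem 3 applies.

Statement (ii) follows from (i), since $W$ is nondecreasing in $B$ and $\nu(B)$ is unbounded.

For (iii), take $L=k^2$ and let $B$ be the $k$th prime, so that $B\le k^2$ for $k\ge2$. Since $\binom{k^2+k}{k}\ge k^k$, the hypothesis of Theorem 4 holds for large $k$. The network has $O(k^2)$ arcs. □

## 7 Conclusions

The invariants behind the highest-gain augmenting path algorithms allow short runs when a network has only gains or only costs. When it has both, the worst-case length of a shortest run is the reciprocal of the gain gap, up to factors polynomial in $m$ and $\log B$. A polynomial extension that starts from the zero pseudoflow must therefore give up those invariants. On $G_k$, it must either create deficits or violate complementary slackness by exponentially large amounts.

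Two questions remain. The first is whether a natural scaling algorithm, which does not know the optimum, can attain a bound like that of Theorem 3. The second is whether $W(m,B)$ is $2^{\Omega(m)}$ for some $B$ that is polynomial in $m$.
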